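\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Jj}{\mathcal{J}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\PLeb}{\Pp_2^{\mathrm{Leb}}}
\newcommand{\WCOT}{\mathcal{W}_2^{\mathrm{COT}}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\D}{\mathrm{D}}
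\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Supp}{Supp}

\title{How Flat Is the Identity in Infinitely Deep Transformers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep residual networks are often initialized at the identity map. For mean-field Transformers, Barboni, Furuya, de Hoop and Peyr\'e showed that the tangent kernel at this initialization is injective when the cumulant generating functions of the contexts are independent modulo affine functions. We ask how degenerate the risk can be when they are not. Dependence occurs exactly when the contexts satisfy a convolution identity, and the initialization can then be a non-optimal critical point. We prove that, with bounded attention heads, the worst-case order of this critical point is $\Theta(\log N)$ for $N$ contexts. For any $N\le\binom{2k-1}{k}$ distinct, compactly supported, non-Dirac contexts, Lie brackets of $k$ Attention layers span a dense set of directions, whatever the dimension and the number of tokens. Conversely, there are $\binom{4k-2}{2k-1}$ explicit contexts on $2k$ tokens for which one output direction is invisible up to order $k$. It follows that the best conditioning attainable with value matrices of size $\sigma$ is $\sigma^{\Theta(\log N)}$ in the worst case. We obtain local linear convergence of gradient flow with no independence assumption, and plateaus of length $\sigma^{-\Omega(\log N)}$. In the conditional Wasserstein metric, which allows a few heads to be very large, the worst-case order is instead exactly three.
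\end{abstract}

\section{Introduction}

A Transformer~\cite{vaswani} whose value matrices vanish computes the identity. To first order around this \emph{FixUp} initialization~\cite{fixup}, it sees a token distribution $\mu$, or \emph{context}, only through linear functionals of its cumulant generating function $g_\mu$. Since $g_{\mu*\mu'}=g_\mu+g_{\mu'}$, the displacement of a query in the context $\mu*\mu'$ is, to this order, the sum of its displacements in $\mu$ and in $\mu'$. This obstruction was identified in~\cite{BFHP}, where it is excluded by assumption. We study what happens when it is present. How many orders of the expansion can a dataset cancel, and what does this cost in training?

\subsection{Previous Works}

\paragraph{Training of Mean-Field Transformers}
We use the model of Barboni, Furuya, de Hoop and Peyr\'e~\cite{BFHP}, which combines the description of tokens by measures~\cite{sander} with the conditional optimal transport (COT) geometry of~\cite{BPV}. They prove local convergence of gradient flow when the Neural Tangent Kernel (NTK) is positive. They also prove that the NTK at the identity is injective if the functions $g_\mu$ of the dataset are linearly independent modulo affine functions, with a converse when the token domains share two points. Herty and Liu~\cite{HL} likewise assume a non-degenerate NTK for deep models, and ask whether depth can create bad local minima. For mean-field ResNets, see~\cite{lu}.

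\paragraph{Controllability of Attention}
Interpolation and approximation theorems are known for generic equivariant layers~\cite{AL} and for Attention combined with perceptrons~\cite{GRR,cheng}. The Lie algebra of unnormalized linear attention is computed in~\cite{gai}. The closest result to ours is due to Marcotte and Bruna~\cite{MB}. For softmax attention without query bias and $d\ge3$, they prove the Lie rank condition at batches of finite sequences whose tokens are nonzero and pairwise non-collinear within each sequence, no two sequences being related by a signed permutation. When sequences share tokens, their proof transports the rank along an analytic flow, and does not bound the length of the brackets. This length is what governs the risk near the identity. General bounds on it, such as Gabrielov's for polynomial vector fields~\cite{gabrielov}, are at least exponential in the dimension of the state, here $d$ times the total number of tokens.

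\paragraph{Saddles of High Order}
Zero initialization is a stationary point of high order when several small weight matrices are multiplied within a branch~\cite{li}, and escape from such points is studied in~\cite{rawal}. Our layers are linear in the value matrix, and the degeneracy comes from the data.

\subsection{Our Contributions}

\textbf{Training near the identity (Section~\ref{sec:training}):}
Our main result, Theorem~\ref{thm:main}, shows that the bracket length needed for $N$ contexts lies between $\frac14\log_2N$ and $(\frac12+o(1))\log_2N$ in the worst case. The upper bound holds in every dimension and allows infinitely many tokens. Theorem~\ref{thm:landscape} turns these bounds into bounds on the order of the FixUp saddle, and Corollary~\ref{cor:minima} excludes spurious local minima. Theorem~\ref{thm:cubic} shows that the worst-case order in the COT metric is three. Theorem~\ref{thm:convergence} gives local linear convergence without any independence assumption, and Theorem~\ref{thm:plateau} shows that the exponent in its rate is optimal up to a factor $2+o(1)$.

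\textbf{Higher-order analysis of Attention (Section~\ref{sec:higher}):}
The proofs use the complex zeros of Laplace transforms. Proposition~\ref{prop:convolution} identifies the failure of independence with a convolution identity. For the upper bound, we extract the leading pole of an iterated bracket and show that cancelling it takes exponentially many contexts. For the lower bound, we use sums of Bernoulli variables and a classical identity for symmetric polynomials.

\paragraph{Notations}
We write $\Pp_c(\RR^d)$ for the compactly supported probability measures, and $|\cdot|$ for Euclidean and Frobenius norms. A vector field $X$ on a Banach space acts on functions by $Xh=\D h\cdot X$, and its flow is $e^{tX}$. We set $\ad_XY=[X,Y]=\D Y\cdot X-\D X\cdot Y$. The order of vanishing of an entire function $Z$ at $z$ is $\ord_zZ$. The product of two subspaces of $\CC^T$ is the span of the coordinatewise products of their elements, and a zeroth power is the space of constants. A vector $\gamma$ \emph{annihilates} a subspace if $\sum_j\gamma_ju_j=0$ for all its elements $u$. Constants $c,C>0$ may depend on the dataset, and hence on $N$, but never on the small parameters $\sigma,\eps$.

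\section{Training mean-field Transformers near the identity}\label{sec:training}

After recalling the model, we state the main theorem and its consequences for the risk and for gradient flow. The main theorem is proved in Section~\ref{sec:higher}, and its consequences in Appendix~\ref{app}.

\subsection{Mean-field model}

A head is a parameter $\theta=(\omega,V)\in\Theta$, with $\omega=(Q,q)\in\RR^{d\times d}\times\RR^d$ and $V\in\RR^{d\times d}$. It acts on a token $x$ in the context $\mu$ by
\[
\varphi_\theta[\mu](x)=\frac{\int e^{\ip{Qx+q}{y}}Vy\dd\mu(y)}{\int e^{\ip{Qx+q}{y}}\dd\mu(y)}=V\nabla g_\mu(Qx+q),
\qquad g_\mu(\xi)=\log\int e^{\ip{\xi}{y}}\dd\mu(y).
\]
A dataset consists of contexts $\mu^1,\dots,\mu^N\in\Pp_c(\RR^d)$, queries $\xx=(x^j)_j\in\RR^{dN}$ and compact sets $S^j\supset\Supp\mu^j\cup\{x^j\}$. It is \emph{admissible} if the contexts are pairwise distinct and none is a Dirac mass. Some such condition is needed: two identical prompts have the same output, and no token moves in the context $\delta_0$.

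The state space is $\Bb=\prod_j\Cc^0(S^j,\RR^d)$. Its dual $\Bb^*$ consists of tuples $\mm=(\mm^j)_j$ of vector measures. Each head defines a vector field on $\Bb$, which we also call a head:
\[
\Aa_\theta(\Lambda)^j(x)=\varphi_\theta[\Lambda^j_\#\mu^j](\Lambda^j(x)).
\]
It is smooth in $(\theta,\Lambda)$, with derivatives bounded on bounded sets, and $\|\Aa_\theta(\Lambda)\|\le|V|\,\|\Lambda\|$. The softmax map from scores to probability measures has globally bounded derivatives of each order, and the scores are quadratic in $\Lambda$ with coefficients $O(|\omega|)$. Hence, for $\Lambda$ in a bounded set and all $\theta$,
\begin{equation}\label{eq:growth}
\|\D^l_\Lambda\Aa_\theta(\Lambda)\|\le C_l\,|V|\,(1+|\omega|)^l .
\end{equation}

A Transformer is an element $\rho$ of the set $\PLeb$ of probability measures on $[0,1]\times\Theta$ with finite second moment and uniform first marginal. The COT distance is given by $\WCOT(\rho,\rho')^2=\int_0^1\mathcal W_2(\rho(\cdot|s),\rho'(\cdot|s))^2\dd s$. Let $\Psi_\rho^{s\to s'}$ be the flow on $\Bb$ of
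\[
\partial_s\Lambda=\int_\Theta\Aa_\theta(\Lambda)\dd\rho(\theta|s),
\]
and let $\Lambda_\rho(s)=\Psi_\rho^{0\to s}(\Id)$. With $\pi\Lambda=(\Lambda^j(x^j))_j$ and targets $\yy\in\RR^{dN}$, the output and the risk are
\[
F(\rho)=\pi\Lambda_\rho(1),\qquad \Ll(\rho)=\frac1{2N}|F(\rho)-\yy|^2 .
\]

Throughout, $\nu$ is a law for $\omega$ whose support $\Omega$ is compact with non-empty interior. The FixUp initialization is $\bar\rho=\mathrm{Leb}\otimes\nu\otimes\delta_0$, so that $F(\bar\rho)=\xx$. Changing only its value matrices produces the layers
\[
\Xx=\{X_V:V\in\Cc^0(\Omega,\RR^{d\times d})\},\qquad X_V=\int_\Omega\Aa_{(\omega,V(\omega))}\dd\nu(\omega).
\]
For $R\ge\max_\Omega|\omega|$, we denote by $\Pp_{R,\sigma}$ the set of $\rho\in\PLeb$ supported in $\{|\omega|\le R,\ |V|\le\sigma\}$.

\subsection{Order of degeneracy of a dataset}

\begin{definition}\label{def:order}
A dataset is \emph{$k$-generating} if the only $\mm\in\Bb^*$ such that
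\begin{equation}\label{eq:annihilate}
\ip{\mm}{(\ad_X^{k-1}Y)(\Id)}=0\qquad\text{for all }X,Y\in\Xx
\end{equation}
is $\mm=0$. A unit vector $p\in\RR^{dN}$ is \emph{$k$-flat} if the linear function $\psi_p(\Lambda)=\ip{p}{\pi\Lambda}$ satisfies
\begin{equation}\label{eq:flat}
(\Aa_{\theta_1}\cdots\Aa_{\theta_l}\psi_p)(\Id)=0\qquad\text{for all }1\le l\le k\text{ and }\theta_1,\dots,\theta_l\in\Theta .
\end{equation}
\end{definition}

Being $1$-generating is the injectivity of the NTK at $\bar\rho$, the property studied in~\cite[Sec.~3]{BFHP}. If the sets $S^j$ are finite, the brackets of length $k$ of a $k$-generating dataset span the whole state space. On the other hand, if $p$ is $k$-flat then $\psi_p\in\Bb^*$ vanishes on every bracket of length at most $k$ at $\Id$.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $k\ge2$.
\begin{enumerate}
\item[(i)] Every admissible dataset with $N\le\binom{2k-1}{k}$ is $k$-generating.
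\item[(ii)] For every $N\ge\binom{4k-2}{2k-1}$ there is an admissible dataset of size $N$, with all contexts supported on the same $2k$ points, which has a $k$-flat vector.
\end{enumerate}
\end{theorem}

Let $\kappa(N)$ be the least $k$ such that every admissible dataset of size $N$ is $k$-generating. Since $\binom{2k-1}{k}\ge4^{k-1}/\sqrt k$ and $\binom{4k-2}{2k-1}\le2^{4k-2}$, we obtain for large $N$
\[
\tfrac14\log_2N<\kappa(N)\le\big(\tfrac12+o(1)\big)\log_2N .
\]
For example, twenty contexts on four tokens can cancel the first two orders, while order $17$ suffices for any $10^9$ contexts.

\subsection{Geometry of the risk}

We first perturb $\bar\rho$ within bounded heads.

\begin{theorem}\label{thm:landscape}
Fix $R\ge\max_\Omega|\omega|$ and targets $\yy\ne\xx$. For all sufficiently small $\sigma>0$:
\begin{enumerate}
\item[(i)] if the dataset is $k$-generating, then $\inf_{\Pp_{R,\sigma}}\Ll\le\Ll(\bar\rho)-c\,\sigma^k$;
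\item[(ii)] if $\yy-\xx$ is a multiple of a $k$-flat vector, then $\inf_{\Pp_{R,\sigma}}\Ll\ge\Ll(\bar\rho)-C\sigma^{k+1}$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, this says that the worst-case order of the FixUp saddle is $\Theta(\log N)$. Because Theorem~\ref{thm:main}(i) covers all measure-valued adjoint variables, it also has a consequence far from the identity. It answers the question of~\cite{HL} on bad local minima for the present model.

\begin{corollary}\label{cor:minima}
For an admissible dataset and arbitrary targets, every local minimizer of $\Ll$ on $(\PLeb,\WCOT)$ has zero risk.
\end{corollary}

A COT ball of radius $\eps$ also contains Transformers in which a fraction $\eps^4$ of the heads has norm of order $1/\eps$. Such heads can tell apart queries at distance $\eps$, and this changes the answer.

\begin{theorem}\label{thm:cubic}
Fix an admissible dataset and targets $\yy\neq\xx$. Let $B_\eps$ be the closed $\WCOT$-ball of radius $\eps$ around $\bar\rho$. For all sufficiently small $\eps>0$:
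\begin{enumerate}
\item[(i)] $\inf_{B_\eps}\Ll\le\Ll(\bar\rho)-c\,\eps^3$;
\item[(ii)] if $\yy-\xx$ is a multiple of a $2$-flat vector, then $\inf_{B_\eps}\Ll\ge\Ll(\bar\rho)-C\eps^3$.
\end{enumerate}
\end{theorem}

The exponent $3$ is thus optimal for every $N\ge20$. In particular, the risk can have non-optimal critical points with no direction of quadratic descent.

\subsection{Conditioning and gradient flow}

Define the Jacobian of the output and the associated kernel by
\[
\Jj_\rho(s,\theta)=\pi\,\D\Psi_\rho^{s\to1}(\Lambda_\rho(s))\,\D_\theta\Aa_\theta(\Lambda_\rho(s)),
\qquad K[\rho]=\int\Jj_\rho\Jj_\rho^*\dd\rho\ \in\RR^{dN\times dN},
\]
and let $\lambda(\rho)$ be the smallest eigenvalue of $K[\rho]$. By~\cite[Prop.~3, Thm.~3 and App.~A.5]{BFHP}, a compactly supported $\rho_0$ is the starting point of a unique COT gradient flow $(\rho_t)_{t\ge0}$. It is the image of $\rho_0$ under $(s,\theta)\mapsto(s,\vartheta_t(s,\theta))$, where $\vartheta_0(s,\theta)=\theta$ and
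\begin{equation}\label{eq:GF}
\partial_t\vartheta_t=-\frac1N\Jj_{\rho_t}(s,\vartheta_t)^*(F(\rho_t)-\yy),
\qquad
\frac{\mathrm d}{\mathrm dt}F(\rho_t)=-\frac1NK[\rho_t](F(\rho_t)-\yy).
\end{equation}

\begin{remark}
The eigenvalue used in~\cite{BFHP} is a minimum over all adjoint variables, normalized in total variation. It vanishes as soon as one $S^j$ is infinite, as one sees by testing on $v(\delta_y-\delta_{y'})$ with $y'$ close to $y$. The matrix $K[\rho]$ involves only the adjoint variables that backpropagation produces, so it remains informative for continuous contexts.
\end{remark}

We now define a random initialization which computes the identity and depends on the dataset only through $M=dN$. Let $(E_i)_{i\ge1}$ be a sequence in the unit ball of $\Cc^0(\Omega,\RR^{d\times d})$ with dense span. Let $V_1,\dots,V_M$ be independent copies of $\sum_i2^{-i}a_iE_i$, where the $a_i$ are independent and uniform on $[-1,1]$. Cut $[0,1]$ into $2M$ equal blocks. The \emph{mirror initialization} $\rho^\sigma\in\Pp_{R,\sigma}$ has heads $(\omega,\sigma V_b(\omega))$ on block $2b-1$ and $(\omega,-\sigma V_b(\omega))$ on block $2b$, with $\omega\sim\nu$. Each even block undoes the preceding one, so $F(\rho^\sigma)=\xx$. Linearizing along a loop in this way is the idea of Coron's return method~\cite{coron} and of Sontag's generic loops~\cite{sontag}.

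\begin{theorem}\label{thm:convergence}
Consider an admissible dataset and $k\ge2$ with $N\le\binom{2k-1}{k}$. Almost surely there is $c>0$ such that, for all sufficiently small $\sigma>0$,
\[
\lambda(\rho^\sigma)\ge c\,\sigma^{2k-2}.
\]
Moreover, for all targets with $|\yy-\xx|\le c\,\sigma^{2k-2}$, the gradient flow starting from $\rho^\sigma$ converges in $\WCOT$ to a global minimizer, and
\[
\Ll(\rho_t)\le\Ll(\rho^\sigma)\exp(-c\,\sigma^{2k-2}t)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

On the datasets of Theorem~\ref{thm:main}(ii), no initialization of size $\sigma$ avoids an exponent of order $\log N$.

\begin{theorem}\label{thm:plateau}
Let $p$ be $k$-flat, with $k\ge2$, and fix $R$. There are $c,C>0$ such that every $\rho_0\in\Pp_{R,\sigma}$ with $0<\sigma\le1/2$ satisfies
\[
\lambda(\rho_0)\le C\sigma^{2k}.
\]
Moreover, if $\yy=F(\rho_0)+\delta p$ with $0<\delta\le1$, the gradient flow starting from $\rho_0$ satisfies
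\[
\Ll(\rho_t)\ge(1-C\sigma)\,\Ll(\rho_0)\qquad\text{for all }t\le c\,\sigma^{-2(k-1)/3}.
\]
\end{theorem}

The single target $\yy=\xx+p$ therefore causes a long plateau for every small initialization that computes the identity. The saddle is only cubic in the metric that defines the gradient flow, but a flow started from bounded heads experiences its logarithmic order.

\section{Higher-order analysis of Attention}\label{sec:higher}

This section proves Theorem~\ref{thm:main}. The Laplace transform $Z(t)=\int e^{tu}\dd\mu(u)$ of a measure $\mu\in\Pp_c(\RR)$ is entire of exponential type, real on $\RR$, and equal to $1$ at $0$. Hadamard's factorization theorem~\cite[Ch.~2]{boas} therefore gives the following fact.
\begin{itemize}
\item[(H)] If two such transforms have the same complex zeros with the same multiplicities, their ratio is $e^{at}$ with $a\in\RR$. In particular, $Z$ has a zero unless $\mu$ is a Dirac mass.
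\end{itemize}

\subsection{First order: convolution identities}

Convolutions, translations and Dirac masses are given in~\cite{BFHP} as examples of dependent contexts. Under compact support, every dependent family arises from a combination of these.

\begin{proposition}\label{prop:convolution}
Let $\mu^1,\dots,\mu^N\in\Pp_c(\RR^d)$. The functions $g_{\mu^j}$ are linearly dependent modulo affine functions if and only if there are distinct $a,b\in\mathbb Z_{\ge0}^N$ and $v\in\RR^d$ such that
\[
(\mu^1)^{*a_1}*\dots*(\mu^N)^{*a_N}=\delta_v*(\mu^1)^{*b_1}*\dots*(\mu^N)^{*b_N}.
\]
\end{proposition}

\begin{proof}
Such an identity gives $\sum_j(a_j-b_j)g_{\mu^j}=\ip{v}{\cdot}$. Conversely, let $\sum_j\gamma_jg_{\mu^j}$ be affine with $\gamma\neq0$, and put $Z_{j,\xi}(t)=\int e^{t\ip{\xi}{y}}\dd\mu^j(y)$ for $\xi\in\RR^d$. The meromorphic function $\sum_j\gamma_jZ_{j,\xi}'/Z_{j,\xi}$ is constant. Its residues give
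\[
\sum_j\gamma_j\ord_zZ_{j,\xi}=0\qquad\text{for all }z\in\CC,\ \xi\in\RR^d .
\]
This linear system in $N$ unknowns has integer coefficients, so it has a nonzero integer solution $a-b$. By (H), $\prod_jZ_{j,\xi}(t)^{a_j}=e^{\alpha(\xi)t}\prod_jZ_{j,\xi}(t)^{b_j}$. Differentiating at $0$ gives $\alpha(\xi)=\ip{v}{\xi}$ with $v=\sum_j(a_j-b_j)\int y\dd\mu^j$. Setting $t=1$ shows that the two measures in the statement have the same Laplace transform.
\end{proof}

\subsection{Injectivity at logarithmic order}\label{subsec:upper}

Fix an admissible dataset. The functions $g_{\mu^i}-g_{\mu^j}$, $i\ne j$, and $\xi\mapsto\mathrm{Var}_{\mu^j}\ip{\xi}{y}$ are analytic and not identically zero. We can therefore fix a unit vector $e$ along which the projections of the contexts are distinct and non-Dirac. Set
\[
Z_j(t;\Lambda)=\int e^{t\ip{e}{\Lambda^j(y)}}\dd\mu^j(y)\quad(t\in\CC),
\qquad G_j(t;\Lambda)=\log Z_j(t;\Lambda)\quad(t\in\RR).
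\]
We omit $\Lambda$ when it equals $\Id$, and primes denote derivatives in $t$. The functions $Z_j$ are distinct, and each has a zero by (H). For $v,w\in\RR^d$ and $t\in\RR$, the head with $Q=ew^\top$, $q=te$ and $V=ve^\top$ is
\begin{equation}\label{eq:rankone}
H_{v,w,t}(\Lambda)^j(x)=v\,G_j'\big(t+\ip{w}{\Lambda^j(x)};\Lambda\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $r=k-1\ge1$ and suppose that $\mm\ne0$ satisfies~\eqref{eq:annihilate}. We show that $N>\binom{2r+1}{r}=\binom{2k-1}{k}$. The $j$-th component of every vector field below depends only on $\Lambda^j$. We may thus discard the contexts with $\mm^j=0$, and assume that $\mm^j\neq0$ for all $j$.

\step{Step 1: reduction to heads.}
Symmetrize
\[
\ip{\mm}{(\ad_{\Aa_{\theta_1}}\cdots\ad_{\Aa_{\theta_r}}\Aa_{\theta_0})(\Id)}
\]
in $\theta_1,\dots,\theta_r$. The result is linear in each $V_i$ and real-analytic in $(\omega_0,\dots,\omega_r)$. By polarization of~\eqref{eq:annihilate}, its integral against $\nu^{\otimes(r+1)}$ vanishes whenever each $V_i$ is a continuous function of $\omega_i$. It therefore vanishes for $\omega_0,\dots,\omega_r\in\Omega$, and then everywhere because $\Omega$ has non-empty interior. Hence~\eqref{eq:annihilate} holds for all $X,Y$ in the real span of the heads. Fix such an $X$.

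\step{Step 2: a function without poles.}
For a polynomial map $f:\RR^d\to\RR^d$, define the vector fields $\hat f(\Lambda)^j=f\circ\Lambda^j$ and $Y_t(\Lambda)^j=G_j(t;\Lambda)\hat f(\Lambda)^j$. We claim that
\[
h(t)=\ip{\mm}{(\ad_X^rY_t)(\Id)}
\]
is a polynomial in $t\in\RR$. If $f(x)=v\ip{w}{x}^n$, then $\partial_t^{n+1}Y_t=\partial_\alpha^n|_{\alpha=0}H_{v,\alpha w,t}$, so $h^{(n+1)}=0$ by Step~1. These maps span all polynomial maps, which proves the claim. Leibniz's rule gives
\begin{equation}\label{eq:leibniz}
h(t)=\sum_j\sum_{l=0}^r\binom rl\,(X^lG_j)(t)\,\ip{\mm^j}{(\ad_X^{r-l}\hat f)(\Id)^j},
\end{equation}
where $X^l$ is the $l$-fold derivative along $X$ in the variable $\Lambda$.

\step{Step 3: the leading pole.}
Each $(X^iZ_j)(t)$ is entire in $t$. By induction on $l\ge1$,
\[
X^lG_j=(-1)^{l-1}(l-1)!\Big(\frac{XZ_j}{Z_j}\Big)^l+\frac{\text{a polynomial in }Z_j,XZ_j,\dots,X^lZ_j}{Z_j^{\,l-1}} .
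\]
Also $G_j'=Z_j'/Z_j$ has only simple poles. Differentiating~\eqref{eq:leibniz} once thus expresses the polynomial $h'$ as a sum of meromorphic functions on $\CC$.

Let $\zeta$ be a zero of one of the $Z_j$; note that $\zeta\ne0$. Let $n_0=\max_j\ord_\zeta Z_j\ge1$, and let $T$ be the set of indices attaining this maximum. For $j\in T$ write $Z_j(t)\sim\ell_j(t-\zeta)^{n_0}$ with $\ell_j\neq0$. In $h'$, a pole of order $rn_0+1$ at $\zeta$ can only come from the terms $(XZ_j/Z_j)^r$ with $j\in T$. Its coefficient must vanish, so
\begin{equation}\label{eq:pole}
\sum_{j\in T}\gamma_j\,\big((XZ_j)(\zeta)\big)^r=0,\qquad\text{where }\gamma_j=\ell_j^{-r}\ip{\mm^j}{f}.
\end{equation}
By the Stone--Weierstrass theorem we can choose $f$ with $\gamma\neq0$. The objects $\zeta$, $T$ and $\gamma$ do not depend on $X$. Let $U\subset\CC^T$ be the complex span of the vectors $((XZ_j)(\zeta))_{j\in T}$ as $X$ varies. Polarizing~\eqref{eq:pole} shows that $\gamma$ annihilates $U^r$.

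\step{Step 4: the space $U$.}
For $X=H_{e,\alpha e,t}$ with $\alpha,t\in\RR$, we have
\[
(XZ_j)(\zeta)=\zeta\int G_j'(t+\alpha\ip{e}{y})\,e^{\zeta\ip{e}{y}}\dd\mu^j(y).
\]
Differentiating $n$ times at $\alpha=0$ gives $(G_j^{(n+1)}(t)Z_j^{(n)}(\zeta))_j\in U$. This vector is meromorphic in $t$, so all its Laurent coefficients lie in $U$. The coefficient of $(t-z)^{-n-1}$ gives $(\ord_z(Z_j)\,Z_j^{(n)}(\zeta))_j\in U$ for all $z\in\CC$ and $n\ge0$. Summing Taylor series at $\zeta$, we obtain
\[
\big(\ord_z(Z_j)\,Z_j^{(n)}(z')\big)_{j\in T}\in U\qquad\text{for all }z,z'\in\CC,\ n\ge0 .
\]
For $z=\zeta$, the first factor is the nonzero constant $n_0$. In the notation of Lemma~\ref{lem:counting} below, we have thus shown that $\Oo\Zz\subset U$. Hence $\gamma$ annihilates $\Oo^r\Zz^r$, and the lemma gives $N\ge\#T>\binom{2r+1}{r}$.
\end{proof}

The counting argument is a recursion of Erd\H{o}s--Szekeres type~\cite{ES}. At a given point, a factor in $\Zz$ selects the transforms that vanish to the lowest order, and a factor in $\Oo$ selects all the others.

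\begin{lemma}\label{lem:counting}
Let $(Z_j)_{j\in T}$ be the Laplace transforms of finitely many distinct measures in $\Pp_c(\RR)$. Let $\Oo\subset\CC^T$ be spanned by the constants and the vectors $(\ord_zZ_j)_j$, $z\in\CC$. Let $\Zz\subset\CC^T$ be spanned by the vectors $(Z_j^{(n)}(z))_j$, $z\in\CC$, $n\ge0$. If $\gamma\neq0$ annihilates $\Oo^a\Zz^b$, with $a,b\ge0$, then $\gamma$ has more than $\binom{a+b+1}{b}$ nonzero entries.
\end{lemma}

\begin{proof}
We argue by induction on $a+b$, and may assume that $T$ is the support of $\gamma$. Both spaces contain the constants, since $Z_j(0)=1$. In particular $\sum_j\gamma_j=0$, so $\#T\ge2$. This settles the case $b=0$.

Let $b\ge1$, so that $\sum_j\gamma_jZ_j=0$. If all the $Z_j$ had the same zeros with the same multiplicities, (H) would give $Z_j(t)=e^{\alpha_jt}Z(t)$ with distinct $\alpha_j$, and they would be linearly independent. So there is $z\in\CC$ at which their orders are not all equal. Let $n$ be the least order at $z$, let $T_0$ be the set where it is attained, and let $T_1=T\setminus T_0$. Both sets are non-empty.

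The vector $(\gamma_jZ_j^{(n)}(z))_j$ has support $T_0$ and annihilates $\Oo^a\Zz^{b-1}$. Hence $\#T_0>\binom{a+b}{b-1}$. If $a\ge1$, the vector $(\gamma_j(\ord_zZ_j-n))_j$ has support $T_1$ and annihilates $\Oo^{a-1}\Zz^b$. Hence $\#T_1\ge\binom{a+b}{b}$, an inequality which is trivial for $a=0$. Adding the two bounds concludes the proof.
\end{proof}

\begin{remark}
The logarithmic bound fails for Gaussian contexts, whose Laplace transforms have no zeros. Attention preserves Gaussians~\cite{castin}. For $d=1$, a head acts on a context $\mathcal N(m,\Sigma)$ and a query $x$ by
\[
\dot x=V(m+\Sigma(Qx+q)),\qquad \dot m=V(m+\Sigma(Qm+q)),\qquad\dot\Sigma=2VQ\Sigma^2 .
\]
Each head raises the degree in $\Sigma$ by at most one. For $N$ centered Gaussians with distinct variances and a common query, the divided difference in $\Sigma$ therefore cancels all orders up to $N-2$.
\end{remark}

\subsection{Flat datasets}

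\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $n=2k-1$. It suffices to treat $N=\binom{2n}{n}$, since further contexts can be added with $p^j=0$. Fix a unit vector $e$ and distinct numbers $\beta_1,\dots,\beta_{2n}\in(0,1)$. For each $n$-element subset $I$ of $\{1,\dots,2n\}$, let $\mu^I$ be the convolution of the measures $(1-\beta_i)\delta_0+\beta_i\delta_e$, $i\in I$. Its support is $S=\{0,e,\dots,ne\}$ and its Laplace transform is
\[
Z_I(\xi)=\prod_{i\in I}\big(1-\beta_i+\beta_i\exp\ip{\xi}{e}\big).
\]
The roots of this polynomial in $\exp\ip{\xi}{e}$ determine $I$, so the contexts are distinct. Take $x^I=0$ and $S^I=S$, and let $p$ be the normalization of $(\gamma_Ie)_I$, where
\begin{equation}\label{eq:weights}
\gamma_I=\prod_{i\in I,\ i'\notin I}\frac1{\beta_i-\beta_{i'}} .
\end{equation}
Let $\Rr\subset\RR^N$ be spanned by the vectors $(\mu^I(\{y\})/Z_I(\xi))_I$ for $y\in S$ and $\xi\in\RR^d$. Summing over $y$ at $\xi=0$ shows that $\Rr$ contains the constants, so its powers increase.

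\step{Step 1: $\gamma$ annihilates $\Rr^{n-1}$.}
We have
\[
\frac{\mu^I(\{y\})}{Z_I(\xi)}=\frac{\mu^I(\{y\})\,Z_{I^c}(\xi)}{Z_{\{1,\dots,2n\}}(\xi)} ,
\]
and the last denominator does not depend on $I$. The two factors in the numerator are symmetric polynomials in $(\beta_i)_{i\in I}$ and in $(\beta_i)_{i\notin I}$ respectively, of degree at most one in each variable. A product of $n-1$ such vectors is therefore annihilated by $\gamma$, by Lemma~\ref{lem:identity} below.

\step{Step 2: derivatives of a head.}
All contexts have the same state space $(\RR^d)^S$. On it, the $I$-th component of a head is
\[
\Aa^I_\theta(\Lambda)(x)=V\,(\nabla_\xi g_I)(Q\Lambda(x)+q,\Lambda),
\qquad g_I(\xi,\Lambda)=\log\sum_{y\in S}\mu^I(\{y\})\exp\ip{\xi}{\Lambda(y)} .
\]
At $\Lambda=\Id$, a partial derivative of $g_I$ of order $i\ge1$ in $\Lambda$ is a polynomial of degree at most $i$ in the numbers $\mu^I(\{y\})/Z_I(\xi)$, with coefficients independent of $I$. As a vector indexed by $I$, it lies in $\Rr^i$ for every $\xi$. So do its derivatives in $\xi$, because $\Rr^i$ is a fixed closed subspace. Likewise, the entries of $\nabla_\xi g_I$ and their derivatives in $\xi$ lie in $\Rr$. By the chain rule, every entry of $\D^i\Aa^I_\theta(\Id)$ lies in $\Rr^{\max(i,1)}$.

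\step{Step 3: products of heads.}
Applying $\Aa^I_{\theta_1}\cdots\Aa^I_{\theta_l}$ to the linear function $\Lambda\mapsto\ip{e}{\Lambda(0)}$ gives a linear combination, with coefficients independent of $I$, of products of entries of $\D^{i_1}\Aa^I_{\theta_1},\dots,\D^{i_l}\Aa^I_{\theta_l}$, where $i_1+\dots+i_l=l-1$. If $2\le l\le k$, at most $l-1$ of these orders vanish, so
\[
\max(i_1,1)+\dots+\max(i_l,1)\le2l-2\le n-1 .
\]
If $l=1$, the left-hand side equals $1\le n-1$. By Step~2, the value at $\Id$ lies in $\Rr^{n-1}$, and Step~1 gives~\eqref{eq:flat}.
\end{proof}

The next identity belongs to the classical theory of symmetric interpolation and Sylvester sums, see~\cite{CL,KSV}. We include its short proof.

\begin{lemma}\label{lem:identity}
Let $P_1,P_2$ be symmetric polynomials in $n$ variables, of degree at most $n-1$ in each variable. With the weights~\eqref{eq:weights},
\[
\sum_{\#I=n}\gamma_I\,P_1((\beta_i)_{i\in I})\,P_2((\beta_i)_{i\notin I})=0 .
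\]
\end{lemma}

\begin{proof}
The sum is a symmetric rational function of $\beta_1,\dots,\beta_{2n}$. Let $\Delta=\prod_{i<i'}(\beta_i-\beta_{i'})$. Each $\Delta\gamma_I$ is a polynomial of degree $n-1$ in each variable. The product of the sum with $\Delta$ is thus an alternating polynomial of degree at most $2n-2$ in each variable. It is divisible by $\Delta$, which has degree $2n-1$ in each variable, so it is zero.
\end{proof}

\begin{remark}
For rational $\beta_i$, the contexts $\mu^I$ are empirical measures of finite sequences over a vocabulary of $2k$ tokens. Also, \eqref{eq:flat} remains true for this dataset if some of the heads are replaced by smooth token-wise perceptrons. Indeed, the derivatives of a perceptron do not depend on $I$, so Step~2 applies to them.
\end{remark}

\section{Conclusion}

Convolution identities between contexts can make the tangent kernel singular at the identity. For distinct, compactly supported, non-Dirac contexts, depth always removes this obstruction, at an order that is at most logarithmic in the number of contexts, and explicit datasets require a logarithmic order. Three limitations remain. Our bounds on $\kappa(N)$ differ by a factor of two, and we do not know whether $\kappa(N)/\log_2N$ converges. The results describe exponents as $\sigma\to0$ for a fixed dataset, and do not estimate the constants. Finally, Theorem~\ref{thm:convergence} is local: the absence of spurious minima does not imply global convergence of gradient flow.

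\appendix

\section{Proofs of the results on training}\label{app}

We will repeatedly use the identity
\begin{equation}\label{eq:risk}
\Ll(\rho)-\Ll(\bar\rho)=-\frac1N\ip{\yy-\xx}{F(\rho)-\xx}+\frac1{2N}|F(\rho)-\xx|^2 .
\end{equation}

\subsection{Expansions of the flow}

The first lemma is the classical formula for commutators of flows~\cite{MM}.

\begin{lemma}\label{lem:commutator}
Let $X,Y\in\Xx$ and $k\ge1$. There is a composition $\Gamma_t$ of a fixed number of maps $e^{\pm tX}$, $e^{\pm tY}$ such that
\[
\Gamma_t(\Id)=\Id+t^k(\ad_X^{k-1}Y)(\Id)+O(t^{k+1}).
\]
For $t>0$, it is the flow $\Psi_\rho^{0\to1}$ of some $\rho\in\Pp_{R,Ct}$.
\end{lemma}

\begin{proof}
Set $\Gamma^1=e^{t_1Y}$ and $\Gamma^{i+1}=(\Gamma^i)^{-1}\circ e^{-t_{i+1}X}\circ\Gamma^i\circ e^{t_{i+1}X}$. The map $\Gamma^i$ is smooth, and is the identity whenever one of $t_1,\dots,t_i$ vanishes. Thus $\Gamma^i(\Lambda)=\Lambda+t_1\cdots t_i\,Y_i(t_1,\dots,t_i,\Lambda)$ with $Y_i$ smooth. The derivative of $\Gamma^{i+1}$ in $t_{i+1}$ at $0$ is $X-(\D\Gamma^i)^{-1}X\circ\Gamma^i$, which gives $Y_{i+1}(0,\cdot)=[X,Y_i(0,\cdot)]$. Let $\Gamma_t$ be $\Gamma^k$ with all $t_i=t$. If it has $L$ factors, each factor $e^{\pm tX_V}$ is realized on a block of depth $1/L$ by the heads $(\omega,\pm LtV(\omega))$, $\omega\sim\nu$.
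\end{proof}

\begin{lemma}\label{lem:flat}
Let $p$ be $k$-flat and fix $R$. For $\sigma\le1$ and $\rho\in\Pp_{R,\sigma}$,
\[
|\ip{p}{F(\rho)-\xx}|\le C\sigma^{k+1},\qquad|\Jj_\rho(s,\theta)^*p|\le C\sigma^k,
\]
where the second bound holds for all $s\in[0,1]$ and all $\theta$ with $|\omega|\le R$, $|V|\le1$.
\end{lemma}

\begin{proof}
For a smooth function $h$ on $\Bb$, iterating the fundamental theorem of calculus gives the chronological expansion~\cite[Ch.~2]{AS}
\begin{equation}\label{eq:chrono}
h\circ\Psi_\rho^{s\to s'}=h+\sum_{l=1}^{L-1}\int\Aa_{\theta_1}\cdots\Aa_{\theta_l}h\dd\rho^{\otimes l}
+\int(\Aa_{\theta_1}\cdots\Aa_{\theta_L}h)\circ\Psi_\rho^{s\to s_1}\dd\rho^{\otimes L},
\end{equation}
where the integrals are over $s<s_1<s_2<\dots<s'$. Suppose that the derivatives of $h$ are bounded on bounded sets. By~\eqref{eq:growth} and Gr\"onwall's lemma, a term with $l$ heads, including the last term, is then $O(\sigma^l)$ in $\Cc^1$ on bounded sets. The first bound follows from~\eqref{eq:flat}, on taking $h=\psi_p$, $L=k+1$ and $(s,s')=(0,1)$.

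For the second, let $\theta'$ be a unit vector and $Y=\D_\theta\Aa_\theta\cdot\theta'$. Then
\[
\ip{p}{\Jj_\rho(s,\theta)\theta'}=\big(Y(\psi_p\circ\Psi_\rho^{s\to1})\big)\circ\Psi_\rho^{0\to s}(\Id).
\]
Expand $\psi_p\circ\Psi_\rho^{s\to1}$ by~\eqref{eq:chrono} with $L=k$, and apply $Y$. Expand each resulting term with $l<k$ heads along $\Psi_\rho^{0\to s}$, with $L=k-l$. Up to $O(\sigma^k)$, we obtain integrals of products of $Y$ and at most $k-1$ heads, applied to $\psi_p$ and evaluated at $\Id$. These vanish, as one sees by differentiating~\eqref{eq:flat} in one of the parameters.
\end{proof}

\subsection{Order of the saddle}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
For (i), apply Definition~\ref{def:order} to $\mm=\pi^*(\yy-\xx)\ne0$. After possibly changing the sign of $Y$, we find $X,Y\in\Xx$ with $\ip{\mm}{(\ad_X^{k-1}Y)(\Id)}>0$. Lemma~\ref{lem:commutator} with $t=\sigma/C$ and~\eqref{eq:risk} give the claim. Part (ii) follows from Lemma~\ref{lem:flat} and~\eqref{eq:risk}.
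\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minima}]
Let $\Ll(\rho)>0$. By~\eqref{eq:growth} and the finite second moment, the coefficients of the linearized flow equation are integrable in $s$. So $\Psi_\rho^{0\to1}$ is differentiable with invertible differential, and
\[
\mm=\D\Psi_\rho^{0\to1}(\Id)^*\pi^*(\yy-F(\rho))\neq0 .
\]
By Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:commutator}, there is a commutator such that $\pi\Psi_\rho^{0\to1}(\Gamma_t(\Id))$ is strictly closer to $\yy$ than $F(\rho)$ for all small $t>0$. Given $\tau\in(0,1)$, realize $\Gamma_t$ on the depths $[0,\tau/2]$, with $t$ so small that $|V|\le1$ there. On $[\tau/2,\tau]$, run the layers that $\rho$ has on $[0,\tau]$ at twice the speed, with doubled value matrices. Keep $\rho$ on $[\tau,1]$. This Transformer has smaller risk than $\rho$. Its squared distance to $\rho$ is at most $C\tau+C\int_{s\le\tau}|\theta|^2\dd\rho$, which tends to $0$ with $\tau$.
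\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
\step{Part (i).}
We use the notation of Section~\ref{subsec:upper}. Put $p=\yy-\xx$. Choose $j_0$ with $p^{j_0}\ne0$, and set $v=p^{j_0}$, $x=x^{j_0}$ and $T=\{j:x^j=x\}$.

For $i\ne j$, the analytic function $\omega\mapsto(\nabla g_{\mu^i}-\nabla g_{\mu^j})(Qx+q)$ does not vanish identically on $\Omega$. Avoiding finitely many proper subspaces, we find $X\in\Xx$ such that the vectors $b_j=X(\Id)^j(x)$, $j\in T$, are distinct. Choose $w$ such that the numbers $\ip{w}{b_j}$, $j\in T$, are distinct and $\ip{w}{x^j-x}\neq0$ for $j\notin T$. After rescaling $w$, the functions $Z_j(\cdot+\ip{w}{b_j})$, $j\in T$, have pairwise disjoint zero sets, since only countably many scalings fail. Then
\[
h(t)=\sum_{j\in T}\ip{p^j}{v}\,G_j'(t+\ip{w}{b_j})
\]
has a complex pole. It is therefore not constant on $\RR$, and we fix reals with $h(t_1)>h(t_2)$. Define
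\[
Y_\eps=H_{v,\,w/\eps,\,t_1-\ip{w}{x}/\eps}-H_{v,\,w/\eps,\,t_2-\ip{w}{x}/\eps}.
\]
We realize $e^{-\eps X}\circ e^{\eps^3Y_\eps}\circ e^{\eps X}$ by a Transformer $\rho$ with three equal blocks. In the outer blocks, the value matrices of $\bar\rho$ change by $O(\eps)$. In the middle block, we keep a fraction $1-2\eps^4$ of $\nu\otimes\delta_0$ and give mass $\eps^4$ to each of the two heads of $Y_\eps$, with value matrices $\pm3ve^\top/\eps$. These two heads have norm $O(1/\eps)$, so $\WCOT(\rho,\bar\rho)=O(\eps)$.

Put $\Lambda_\eps=e^{\eps X}(\Id)=\Id+\eps X(\Id)+O(\eps^2)$. On bounded sets, $Y_\eps$ is bounded and $O(1/\eps)$-Lipschitz by~\eqref{eq:growth}, and $\D e^{-\eps X}$ is within $O(\eps)$ of the identity. Hence
\[
F(\rho)=\xx+\eps^3\,\pi Y_\eps(\Lambda_\eps)+O(\eps^4).
\]
By~\eqref{eq:rankone}, the indices $j\in T$ contribute $h(t_1)-h(t_2)+o(1)$ to $\ip{p}{\pi Y_\eps(\Lambda_\eps)}$. For $j\notin T$, put $\alpha=\ip{w}{x^j-x}\ne0$. Each of the two heads averages $\ip{e}{y}+O(\eps)$ against a probability measure whose density with respect to $\mu^j$ is proportional to $\exp(\alpha\ip{e}{y}/\eps+O(1))$. Both averages tend to the maximum of $\ip{e}{y}$ on $\Supp\mu^j$ if $\alpha>0$, and to its minimum if $\alpha<0$. Their difference thus tends to $0$. We conclude by~\eqref{eq:risk}, after rescaling $\eps$ by a constant.

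\step{Part (ii).}
Let $\rho\in B_\eps$ with $\eps\le1$. Then $\int(|V|^2+\mathrm{dist}(\omega,\Omega)^2)\dd\rho\le\eps^2$. Put $\chi(\theta)=|V|(1+|\omega|)$ and $R=1+2\max_\Omega|\omega|$. We have $1+|\omega|\le4\,\mathrm{dist}(\omega,\Omega)$ when $|\omega|>R$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:tails}
\int\chi\dd\rho\le C\eps,\qquad\int_{|\omega|>R}\chi\dd\rho\le C\eps^2 .
\end{equation}
Let $u(s)=\Lambda_\rho(s)-\Id$ and $u_1(s)=\int_{s'<s}\Aa_\theta(\Id)\dd\rho(s',\theta)$. Gr\"onwall's lemma gives $\|u(s)\|\le C\eps$. Then~\eqref{eq:growth} and~\eqref{eq:tails} give $\|u(s)-u_1(s)\|\le C\eps^2$. By~\eqref{eq:growth} again, the remainder
\[
\Aa_\theta(\Lambda_\rho(s))-\Aa_\theta(\Id)-\D\Aa_\theta(\Id)\,u(s)
\]
is $O(\chi\eps^2)$ for $|\omega|\le R$ and $O(\chi\eps)$ for $|\omega|>R$. By~\eqref{eq:tails}, its integral is $O(\eps^3)$. Hence
\[
u(1)=\int\Aa_\theta(\Id)\dd\rho+\int\D\Aa_\theta(\Id)\,u_1(s)\dd\rho+O(\eps^3).
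\]
If $p$ is $2$-flat, then $\psi_p$ vanishes on both integrals by~\eqref{eq:flat}. We conclude by~\eqref{eq:risk}.
\end{proof}

\subsection{Convergence and plateaus}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Write $X_b=X_{V_b}$.

\step{Step 1: the sampled brackets span.}
A nonzero continuous polynomial $P$ on $\Cc^0(\Omega,\RR^{d\times d})$ satisfies $P(V_b)\ne0$ almost surely. Indeed, if $P$ is not constant, one of its directional derivatives $\partial_{E_i}P$ is a nonzero polynomial of lower degree. By induction, this derivative is almost surely nonzero at $V_b$. For almost all values of the other coefficients, $P(V_b)$ is then a non-constant polynomial in $a_i$, and Fubini's theorem applies.

Let $U_b\subset\RR^M$ be spanned by the vectors $\pi(\ad_{X_{b'}}^{k-1}Y)(\Id)$ with $b'\le b$ and $Y\in\Xx$. Condition on $V_1,\dots,V_{b-1}$, and suppose that some $p\ne0$ is orthogonal to $U_{b-1}$. By Theorem~\ref{thm:main}(i), there is $Y\in\Xx$ for which the polynomial $V\mapsto\ip{p}{\pi(\ad_{X_V}^{k-1}Y)(\Id)}$ is nonzero. Thus $\dim U_b>\dim U_{b-1}$ almost surely. It follows that $U_M=\RR^M$ almost surely. On this event, fix finitely many pairs $(b,Y)$ whose brackets span $\RR^M$.

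\step{Step 2: the smallest eigenvalue.}
For such a pair, with $Y=X_W$, let
\[
\eta(\tau)=\pi\,\D e^{-\tau X_b}\big(e^{\tau X_b}(\Id)\big)\,Y\big(e^{\tau X_b}(\Id)\big),
\qquad\text{so that}\quad\eta^{(l)}(0)=\pi(\ad_{X_b}^lY)(\Id).
\]
At the depth $s=(b-1)/M+u$, with $0\le u\le1/(2M)$, the mirror initialization has $\Lambda_{\rho^\sigma}(s)=e^{\sigma uX_b}(\Id)$ and $\Psi_{\rho^\sigma}^{s\to1}=e^{-\sigma uX_b}$. Since heads are linear in $V$,
\[
\eta(\sigma u)=\int\Jj_{\rho^\sigma}(s,\theta)\cdot(0,W(\omega))\dd\rho^\sigma(\theta|s).
\]
For every unit vector $p$, one of the chosen pairs satisfies $|\ip{p}{\eta^{(k-1)}(0)}|\ge c$. Up to a uniform error $O(\sigma^k)$, the function $u\mapsto\ip{p}{\eta(\sigma u)}$ is then a polynomial of degree $k-1$ whose leading coefficient is at least $c\,\sigma^{k-1}$ in absolute value. All norms on polynomials of degree at most $k-1$ are equivalent. For small $\sigma$, the Cauchy--Schwarz inequality therefore gives
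\[
c\,\sigma^{2k-2}\le\int_0^{1/(2M)}\ip{p}{\eta(\sigma u)}^2\dd u\le\|W\|_\infty^2\,\ip{p}{K[\rho^\sigma]p}.
\]
This proves that $\lambda_0:=\lambda(\rho^\sigma)\ge c\,\sigma^{2k-2}$.

\step{Step 3: convergence.}
We follow the usual argument for lazy training, as in~\cite{COB}. Norms of functions of $(s,\theta)$ are taken with respect to $\rho^\sigma$. While $\|\vartheta_t-\vartheta_0\|_\infty\le1$, all heads lie in a fixed bounded set. By Gr\"onwall's lemma, the flow and its differential then differ from their initial values by $O(\|\vartheta_t-\vartheta_0\|_{L^2})$, uniformly in depth. Hence, with $C_1$ independent of $\sigma$,
\[
\|\Jj_{\rho_t}(\cdot,\vartheta_t)-\Jj_{\rho^\sigma}\|_{L^2}\le C_1\|\vartheta_t-\vartheta_0\|_{L^2}.
\]
Let $t^*$ be the first time at which $\|\vartheta_t-\vartheta_0\|_\infty=1$ or $\|\vartheta_t-\vartheta_0\|_{L^2}=\sqrt{\lambda_0}/(2C_1)$. Before $t^*$ we have $\lambda(\rho_t)\ge\lambda_0/4$. By~\eqref{eq:GF}, the residual $z_t=F(\rho_t)-\yy$ then satisfies
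\[
|z_t|\le|z_0|\exp\Big(-\frac{\lambda_0t}{4N}\Big),\qquad
\frac{\mathrm d}{\mathrm dt}|z_t|\le-\frac{\sqrt{\lambda_0}}2\|\partial_t\vartheta_t\|_{L^2},\qquad
\|\partial_t\vartheta_t\|_\infty\le C|z_t| .
\]
Integrating gives $\|\vartheta_t-\vartheta_0\|_{L^2}\le2|z_0|/\sqrt{\lambda_0}$ and $\|\vartheta_t-\vartheta_0\|_\infty\le C|z_0|/\lambda_0$. If $|z_0|\le c\lambda_0$ with $c$ small, neither threshold is reached, so $t^*=\infty$. The risk decays at the stated rate and $\vartheta_t$ converges uniformly. Thus $\rho_t$ converges in $\WCOT$ to a Transformer with zero risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Lemma~\ref{lem:flat} gives $\lambda(\rho_0)\le\|\Jj_{\rho_0}^*p\|^2_{L^2(\rho_0)}\le C\sigma^{2k}$.

Let $t^*$ be the first time at which $\|\vartheta_t-\vartheta_0\|_{L^\infty(\rho_0)}=\sigma$. For $t\le t^*$ we have $\rho_t\in\Pp_{R+1,2\sigma}$, so $|\Jj_{\rho_t}^*p|\le C\sigma^k$ on the support of $\rho_t$. Put $z_t=F(\rho_t)-F(\rho_0)$, so that the residual is $z_t-\delta p$. By~\eqref{eq:GF}, with norms and inner products in $L^2(\rho_t)$,
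\[
\frac N2\frac{\mathrm d}{\mathrm dt}|z_t|^2=-\|\Jj_{\rho_t}^*z_t\|^2+\delta\ip{\Jj_{\rho_t}^*z_t}{\Jj_{\rho_t}^*p}\le\frac{\delta^2}4\|\Jj_{\rho_t}^*p\|^2 .
\]
Hence $|z_t|\le C\delta\sigma^k\sqrt t$. The first equation in~\eqref{eq:GF} then gives
\[
\|\vartheta_t-\vartheta_0\|_{L^\infty(\rho_0)}\le C\int_0^t(|z_{t'}|+\delta\sigma^k)\dd t'\le C\sigma^k(t^{3/2}+t).
\]
The right-hand side is less than $\sigma$ when $t\le c\,\sigma^{-2(k-1)/3}$ and $c$ is small. All these times therefore precede $t^*$, and they satisfy $|z_t|\le C\delta\sigma$. Finally,
\[
2N\Ll(\rho_t)=|z_t-\delta p|^2\ge\delta^2-2\delta|z_t|\ge(1-C\sigma)\,\delta^2=(1-C\sigma)\,2N\Ll(\rho_0).\qedhere
\]
\end{proof}

\end{document}
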